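\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal symmetric turn strategies use finitely many angles:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A swimmer that cannot tell left from right can still climb a gradient, by choosing when to turn and by how much. Betancourt et al.\ showed that when speed is traded against sensory information, an optimal memoryless strategy in two dimensions, with left and right turns equally likely, uses only finitely many turn angles. Their proof passes through a nested optimisation over measures, and assumes that the turn rate is analytic. Here we give a shorter proof, which asks only that the mean turn rate be finite. Describing a strategy by its flux of turns solves the Fokker-Planck constraint outright. A single perturbation of this flux then forces the optimal rates to be exponential, and their analyticity follows. The argument also proves the three-dimensional version, previously seen numerically, for optima among strategies with bounded turn rate.
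\end{abstract}

\section*{Introduction}

Swimming bacteria change course abruptly, and often by stereotyped angles. Some reverse \cite{taylor}, and some flick through about a right angle \cite{xie}. Could so short a list of moves be the best possible? Betancourt, Leighton, Emonet, Machta and Abbott \cite{betancourt} studied this in a model where the heading diffuses, and speed up a gradient is traded against the information flowing from heading to action. They found that if left and right turns must be equally likely, then an optimal strategy uses finitely many turn angles, although every angle is allowed.

Optimising a measure of information gives discrete answers in many fields, including channel capacity \cite{smith}, lossy compression \cite{rose}, the choice of priors \cite{mattingly} and economics \cite{jung}. The usual proof finds an analytic function which is constant on the support of the solution, but not everywhere. What makes navigation harder is feedback: the distribution of headings is itself produced by the strategy, through a Fokker-Planck equation.

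Appendix D of \cite{betancourt} imposes this equation with a Lagrange multiplier, and splits the strategy into a total rate and a family of angle distributions. It symmetrises these distributions, introduces an auxiliary measure, and optimises using the Donsker-Varadhan formula and a Karush-Kuhn-Tucker lemma for measures. The result is then combined with separate conditions for the total rate and the density of headings. The existence of the multiplier is taken for granted, and the total rate is assumed to be analytic.

Here we replace all of this by one perturbation. If the unknown is the \emph{flux} of turns, then the Fokker-Planck equation is solved by integrating twice, and no equality constraint remains. We write down an explicit flux $\sigma$, and show that moving the actual flux $\rho$ towards it improves performance at rate $\iint(\sigma-\rho)\log(\sigma/\rho)$. An optimum must therefore have $\rho=\sigma$, and we finish with the contact function of \cite{betancourt}. Two short estimates supply the positivity and analyticity which the argument needs, so neither is assumed.

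\section*{Results}

We begin with the two-dimensional model of \cite{betancourt}. The heading $\theta$ is measured from the gradient, and diffuses with coefficient $D_r>0$. Throughout, $d\theta$ is the uniform \emph{probability} measure on the circle. The agent makes instantaneous turns of size $a\in(0,\pi]$, with a fair coin choosing left or right. Such a turn changes a function $f$ of the heading, on average, by
\[
T_af(\theta)=\tfrac12\big[f(\theta+a)+f(\theta-a)\big]-f(\theta).
\]
The operator $T_a$ is self-adjoint and annihilates constants.

A \emph{strategy} consists of turn rates $\lambda(da|\theta)$, which are measures in $a$, together with a stationary probability density $p(\theta)$. Write $\lambda(\theta)$ for the total rate at heading $\theta$, and
\[
\nu(da)=\int d\theta\;p(\theta)\,\lambda(da|\theta)
\]
for the mean rate of turns of each size. Its total mass is the mean turn rate $\Lambda=\int p\lambda\,d\theta$, which we take to be finite.

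The information rate $i$ is the relative entropy of the flux of turns, $p(\theta)\lambda(da|\theta)\,d\theta$, with respect to $p(\theta)\,d\theta\,\nu(da)$. It is infinite unless the flux can be written $\rho(\theta,a)\,d\theta\,\nu(da)$. In that case, abbreviating $\iint\cdots\,d\theta\,\nu(da)$ to $\iint\cdots$, we have
\begin{equation}
i=\iint\rho\log\frac{\rho}{p},\qquad\qquad
\int\rho(\theta,a)\,d\theta=1\quad\text{for $\nu$-almost every }a.
\label{eq:info}
\end{equation}
Stationarity means that the Fokker-Planck equation holds, in the weak sense:
\begin{equation}
D_r\,p''+\int T_a\rho\;\nu(da)=0.
\label{eq:fp}
\end{equation}
The goal is to maximise $\langle\cos\theta\rangle-\gamma i$, where $\gamma>0$ is the price of information. Dividing by $\gamma$, the objective is
\[
F=\int Vp\,d\theta-i,\qquad V(\theta)=\frac{\cos\theta}{\gamma}.
\]
Never turning scores $F=0$, so any maximiser has finite $i$.

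\begin{theorem}\label{thm:2d}
Let $\gamma>0$. If a strategy maximises $F$ among symmetric strategies with finite mean turn rate, then $\nu$ is supported on a finite, non-empty set of angles. Moreover $\lambda(da|\theta)=e^{T_ah(\theta)}\,\nu(da)$ for almost every $\theta$, where $h$ is an analytic function on the circle.
\end{theorem}

As in \cite{betancourt}, this describes maximisers, and does not assert that one exists. That paper optimises over strategies with analytic $\lambda(\theta)$; appendix \ref{sec:classes} checks that maximisers in this smaller class are covered too. For the next three sections, we fix a maximiser.

\section*{Fluxes instead of rates}

Keep $\nu$ as a reference measure, and let $\tilde\rho(\theta,a)\geq0$ be any integrable function. The source term in \eqref{eq:fp} then has mean zero, so integrating twice gives exactly one solution $\tilde p$ with mean one. It is continuously differentiable, with $\tilde p''$ integrable, and it is an affine function of $\tilde\rho$. Whenever $\tilde p>0$ we obtain a strategy, with rates $\tilde\rho\,\nu/\tilde p$ and information rate
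\begin{equation}
\tilde\imath=\iint\tilde\rho\log\frac{\tilde\rho}{\tilde p\,\tilde m},
\qquad \tilde m(a)=\int\tilde\rho(\theta,a)\,d\theta.
\label{eq:competitor}
\end{equation}
Thus the only constraint on a non-negative flux is that its density be positive. At the optimum, this constraint is slack.

\begin{lemma}\label{lem:positive}
The optimal density $p$ is bounded below by a positive constant.
\end{lemma}

\begin{proof}
Let $j=\int\rho\,\nu(da)=p\lambda$. For $s>0$, the flux $\rho/(1+s)$ has density $(p+s)/(1+s)$. By \eqref{eq:competitor}, its objective $F_s$ obeys
\[
(1+s)F_s=F+\int j\log\Big(1+\frac sp\Big)d\theta-\Lambda\log(1+s).
\]
Since $F_s\leq F$ and $\log(1+s/p)\geq s/(p+s)$, we get $\int j/(p+s)\,d\theta\leq F+\Lambda$. Equation \eqref{eq:fp} gives $D_rp''\leq j$, and so
\[
D_r\int\Big(\frac{p'}{p+s}\Big)^2d\theta=D_r\int\frac{p''}{p+s}\,d\theta\leq F+\Lambda.
\]
Hence the oscillation of $\log(p+s)$ is bounded independently of $s$. As $\max p\geq1$, letting $s\to0$ proves the claim.
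\end{proof}

\section*{Exponential rates from one perturbation}

By lemma \ref{lem:positive}, the total rate $\lambda=j/p$ is integrable. Integrating twice again, we may \emph{define} a continuously differentiable periodic function $h$, up to an irrelevant constant, by
\begin{equation}
D_r\,h''=c-V-\lambda,\qquad c=\int\lambda\,d\theta.
\label{eq:h}
\end{equation}

\begin{lemma}\label{lem:exp}
The optimal flux is $\rho=p\,e^{T_ah}$, almost everywhere for $d\theta\,\nu(da)$.
\end{lemma}

\begin{proof}
Put $\sigma=p\,e^{T_ah}$ and $\eta=\sigma-\rho$, and consider the flux $\rho_t=\rho+t\eta\geq0$ for small $t>0$. Its density is $p_t=p+tq$, where
\[
D_r\,q''=-\int T_a\eta\;\nu(da),\qquad\int q\,d\theta=0.
\]
By lemma \ref{lem:positive} the ratio $q/p$ is bounded, so $p_t>0$ for small $t$ and we have a strategy. Writing $j_t=\int\rho_t\,\nu(da)$ and $m_t=\int\rho_t\,d\theta$, equation \eqref{eq:competitor} becomes
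\[
i_t=\iint\rho_t\log\frac{\rho_t}{p}-\int j_t\log\frac{p_t}{p}\,d\theta-\int m_t\log m_t\;\nu(da).
\]
We differentiate at $t=0^+$. The first integrand is convex in $t$, and integrable at $t=0$ and $t=1$. By monotone convergence, its integral has derivative $\iint\eta\,[1+\log(\rho/p)]$, possibly $-\infty$. The second and third integrals have derivatives $\int\lambda q\,d\theta$ and $\iint\eta$, because $q/p$ and $\int\eta\,d\theta$ are bounded and $m_0=1$. Therefore
\[
\frac{dF}{dt}\Big|_{0^+}=\int(V+\lambda)\,q\,d\theta-\iint\eta\log\frac\rho p.
\]
The function $h$ was chosen to evaluate the first term. By \eqref{eq:h} and self-adjointness,
\[
\int(V+\lambda)\,q\,d\theta=-D_r\int h\,q''\,d\theta=\iint\eta\;T_ah=\iint\eta\log\frac\sigma p.
\]
Thus
\begin{equation}
\frac{dF}{dt}\Big|_{0^+}=\iint(\sigma-\rho)\log\frac\sigma\rho.
\label{eq:gain}
\end{equation}
The integrand is positive wherever $\rho\neq\sigma$, so optimality forces $\rho=\sigma$.
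\end{proof}

\section*{Finitely many angles from analyticity}

Lemma \ref{lem:exp} expresses the rates in terms of $h$, which turns the definition \eqref{eq:h} into a closed equation:
\begin{equation}
D_r\,h''=c-V-\int e^{T_ah}\,\nu(da).
\label{eq:closed}
\end{equation}

\begin{lemma}\label{lem:analytic}
The function $h$ extends holomorphically to a strip around the real axis.
\end{lemma}

\begin{proof}
If $h$ is $C^k$ then so is the right side of \eqref{eq:closed}, hence $h$ is smooth. For $0<z\leq1$, let
\[
\|f\|_N=\sum_{n=0}^N\frac{z^n}{n!}\sup\big|f^{(n)}\big|.
\]
Leibniz's rule gives $\|fg\|_N\leq\|f\|_N\|g\|_N$, and so $\|e^f\|_N\leq e^{\|f\|_N}$. Also $\|T_ah\|_N\leq2\|h\|_N$ and $\|V\|_N\leq e/\gamma$. Every smooth periodic $f$ has $\sup|f'|\leq\pi\sup|f''|$. Applying this to each $h^{(n)}$, and then using \eqref{eq:closed},
\[
\|h\|_{N+1}\leq\sup|h|+\pi z\,\|h''\|_N
\leq\sup|h|+\frac{\pi z}{D_r}\Big(c+\frac e\gamma+\Lambda e^{2\|h\|_N}\Big).
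\]
Set $B=\sup|h|+1$, and choose $z$ so small that $\pi z\,(c+e/\gamma+\Lambda e^{2B})\leq D_r$. By induction $\|h\|_N\leq B$ for all $N$. Hence $|h^{(n)}|\leq B\,n!/z^n$, and $h$ extends to $|\mathrm{Im}\,\theta|<z$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:2d}]
First, the optimum has $i>0$, and in particular $\nu\neq0$. If $i=0$ then $\rho=p$ by \eqref{eq:info}. Testing \eqref{eq:fp} against $\cos\theta$ then gives $[D_r+\int(1-\cos a)\,\nu(da)]\,\langle\cos\theta\rangle=0$, so $F=0$. But weakly modulated reversals do better. Taking $\nu$ to be a mass $D_r/2$ at $a=\pi$, with $\rho=1-\epsilon\cos\theta$ and $p=1+\epsilon\cos\theta$, solves \eqref{eq:fp} and scores $\epsilon/(2\gamma)-O(\epsilon^2)>0$ for small $\epsilon>0$.

Now consider the contact function
\[
\Psi(a)=\int p(\theta)\,e^{T_ah(\theta)}\,d\theta.
\]
It is analytic on the whole real line, by lemma \ref{lem:analytic}. By lemma \ref{lem:exp} and the normalisation in \eqref{eq:info}, it equals $1$ for $\nu$-almost every $a$. Since $T_ah=\tfrac12a^2h''+O(a^4)$, testing \eqref{eq:fp} against $h$ gives
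\[
D_r\Psi''(0)=D_r\int p\,h''\,d\theta=-\iint\rho\;T_ah=-\iint\rho\log\frac\rho p=-i<0.
\]
Thus $\Psi$ is not constant, and $\Psi=1$ has finitely many solutions in $[0,\pi]$. These carry all of $\nu$. The formula for the rates is lemma \ref{lem:exp}.
\end{proof}

The contact function, the exponential form of the rates, and the identity $\Psi''(0)=-i/D_r$ are all due to \cite{betancourt}. Our $\gamma h$ is their multiplier $\chi$, and \eqref{eq:h} is an equation which they derive for it and we use as its definition. They also obtain $\Psi\leq1$ by optimising over measures. We never need this inequality, because $\Psi=1$ on the support says only that $\rho(\cdot,a)$ is normalised. The use of analyticity to force discreteness goes back at least to Smith \cite{smith}.

The remaining tools are also classical. Optimising over the joint frequency of states and actions is standard for Markov decision problems \cite{manne}, and was used with an information constraint in \cite{shafieepoorfard}. The flux $\sigma$ resembles one step of Blahut's iteration \cite{blahut}, and lemma \ref{lem:analytic} is Cauchy's method of majorants. Later work on the navigation model \cite{leighton} bounds the information needed by general controllers, and shows that reversing is asymptotically optimal at low information when only $\cos\theta$ is sensed. We know of no proof of finiteness other than that in \cite{betancourt}.

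\section*{Turns in three dimensions}

In three dimensions the heading $x$ lies on the unit sphere, with $\theta$ its angle from the gradient. A turn of size $a$ sends $x$ to a uniformly random point at angular distance $a$. Let $T_af(x)$ be the mean of $f$ over these points, minus $f(x)$. The model is as before, with $d\theta$ replaced by normalised area and $p''$ by the spherical Laplacian $\nabla^2p$. Discrete angles were found numerically for this problem in \cite{betancourt}.

\begin{theorem}\label{thm:3d}
Let $\gamma>0$. On the sphere, suppose a strategy maximises $F$ among those whose total rate $\lambda(x)$ is a bounded function, with no common bound imposed. Then $\nu$ is supported on a finite, non-empty set of angles.
\end{theorem}

The proof has the same steps, with rotations in place of shifts. Appendix \ref{sec:sphere} gives the changes.

\section*{Conclusion}

The discreteness found in \cite{betancourt} rests on three facts. Unless its rates have the exponential form, a strategy can be improved, by \eqref{eq:gain}. That form makes the contact function analytic. And a strategy which uses any information has a contact function that is curved at the origin. In two dimensions, no regularity of the rates is needed beyond a finite mean.

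We have not shown that the maximum is attained, nor bounded the number of angles in terms of $\gamma$. In three dimensions we have restricted to bounded rates, because the proof of lemma \ref{lem:positive} controls a function by the mean square of its derivative, which works on the circle but not on the sphere. Strategies with memory are outside the model considered here.

\begin{thebibliography}{99}

\bibitem{taylor}
B.~L. Taylor and D.~E. Koshland, \emph{Reversal of flagellar rotation in monotrichous and peritrichous bacteria: generation of changes in direction}, J. Bacteriol. \textbf{119} (1974) 640--642.

\bibitem{xie}
L.~Xie, T.~Altindal, S.~Chattopadhyay and X.-L. Wu, \emph{Bacterial flagellum as a propeller and as a rudder for efficient chemotaxis}, PNAS \textbf{108} (2011) 2246--2251.

\bibitem{betancourt}
J.~M. Betancourt, M.~P. Leighton, T.~Emonet, B.~B. Machta and M.~C. Abbott, \emph{Discrete turn strategies emerge in information-limited navigation}, arXiv:2602.23324 (2026), version dated June 22, 2026.

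\bibitem{smith}
J.~G. Smith, \emph{The information capacity of amplitude- and variance-constrained scalar Gaussian channels}, Information and Control \textbf{18} (1971) 203--219.

\bibitem{rose}
K.~Rose, \emph{A mapping approach to rate-distortion computation and analysis}, IEEE Trans. Inform. Th. \textbf{40} (1994) 1939--1952.

\bibitem{mattingly}
H.~H. Mattingly, M.~K. Transtrum, M.~C. Abbott and B.~B. Machta, \emph{Maximizing the information learned from finite data selects a simple model}, PNAS \textbf{115} (2018) 1760--1765.

\bibitem{jung}
J.~Jung, J.~H. Kim, F.~Mat\v{e}jka and C.~A. Sims, \emph{Discrete actions in information-constrained decision problems}, Rev. Econ. Stud. \textbf{86} (2019) 2643--2667.

\bibitem{manne}
A.~S. Manne, \emph{Linear programming and sequential decisions}, Management Science \textbf{6} (1960) 259--267.

\bibitem{shafieepoorfard}
E.~Shafieepoorfard, M.~Raginsky and S.~P. Meyn, \emph{Rationally inattentive control of Markov processes}, SIAM J. Control Optim. \textbf{54} (2016) 987--1016.

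\bibitem{blahut}
R.~E. Blahut, \emph{Computation of channel capacity and rate-distortion functions}, IEEE Trans. Inform. Th. \textbf{18} (1972) 460--473.

\bibitem{leighton}
M.~P. Leighton, J.~M. Betancourt, T.~Emonet, B.~B. Machta and M.~C. Abbott, \emph{Passive entropy rate bounds the information required for feedback control}, arXiv:2607.16639 (2026).

\end{thebibliography}

\appendix

\section{Smaller classes of strategies}
\label{sec:classes}

\paragraph{Analytic rates.}
Take any strategy with finite $i$, and convolve both $p$ and $\rho(\cdot,a)$ with the heat kernel on the circle at time $\tau>0$. This preserves \eqref{eq:fp} and $\nu$, and multiplies $\langle\cos\theta\rangle$ by $e^{-\tau}$. It does not increase $i$, by the joint convexity of $\rho\log(\rho/p)$. The new total rate is a ratio of analytic functions with positive denominator, and hence is analytic. Letting $\tau\to0$ shows that $F$ has the same supremum over strategies with analytic rate as over all strategies. A maximiser in the class used by \cite{betancourt} is therefore a maximiser in ours, and theorem \ref{thm:2d} applies to it.

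\paragraph{Rates depending only on $|\theta|$.}
One may also require $p$ and the rates to be even in $\theta$, or on the sphere to depend only on $\theta$. Every competing strategy that we construct inherits this symmetry, so both theorems hold with the extra requirement.

\section{Proof on the sphere}
\label{sec:sphere}

Here we prove theorem \ref{thm:3d}. The operator $T_a$ is again self-adjoint, commutes with rotations, and has norm at most $2$ on $L^1$ and $L^\infty$. Integrating twice is replaced by inverting $\nabla^2$ on functions of mean zero. The kernel of this inverse is a multiple of $\log(1-x\cdot y)$, up to a constant, and has integrable gradient. The inverse therefore maps bounded functions to $C^1$ functions, with
\begin{equation}
\sup|\nabla f|\leq C\sup|\nabla^2f|.
\label{eq:gradient}
\end{equation}
Since it commutes with rotations, it also maps $C^k$ to $C^{k+1}$.

\paragraph{Positivity.}
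Choose $L>\sup\lambda$. The Fokker-Planck equation reads
\[
(L-D_r\nabla^2)\,p=(L-\lambda)\,p+\int(1+T_a)\rho\;\nu(da).
\]
The right side is non-negative, with integral $L$. The kernel of $(L-D_r\nabla^2)^{-1}=\int_0^\infty e^{-Lt}e^{tD_r\nabla^2}dt$ is bounded below by a positive constant, because the heat kernel is positive and continuous for $t>0$. Hence $p$ is bounded below by a positive constant.

\paragraph{Exponential rates.}
Define $h$ by $D_r\nabla^2h=c-V-\lambda$, with $c$ the uniform mean of $\lambda$. It is $C^1$, since $\lambda$ is bounded. Follow the proof of lemma \ref{lem:exp}, but take $\eta$ to be $\sigma-\rho$ clipped to $[-1,1]$. Then $q$ is bounded, and for small $t$ so is the perturbed total rate $j_t/p_t$. For $0\leq t\leq1$ the flux $\rho_t$ lies between $\rho$ and $\sigma$, so $\rho_t\log(\rho_t/p)$ is integrable by convexity. The same calculation now gives
\[
\frac{dF}{dt}\Big|_{0^+}=\iint\eta\log\frac\sigma\rho.
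\]
As $\eta$ has the sign of $\sigma-\rho$, we conclude that $\rho=p\,e^{T_ah}$.

\paragraph{Analyticity.}
Equation \eqref{eq:closed} holds with $\nabla^2h$ on the left, so $h$ is smooth. Let $X$ be the derivative along rotation at unit angular speed about some axis. It commutes with $\nabla^2$ and $T_a$, and $\sup|X^n\cos\theta|\leq1$. Define $\|f\|_N$ using $X^nf$ in place of $f^{(n)}$. By \eqref{eq:gradient} we have $\sup|X^{n+1}h|\leq C\sup|X^n\nabla^2h|$, so the induction in lemma \ref{lem:analytic} works with $C$ in place of $\pi$. It gives $|X^nh|\leq B\,n!/z^n$, with $B$ and $z$ independent of the axis.

For orthogonal unit vectors $x,u$, the great circle $x\cos a+u\sin a$ is an orbit of such a rotation. Thus $h(x\cos a+u\sin a)$ is holomorphic in $a$ on $|\mathrm{Im}\,a|<z/2$, and bounded there uniformly in $x$ and $u$. Averaging over $u$, the same is true of $T_ah(x)$, and so $\Psi$ is analytic.

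\paragraph{Finiteness.}
We still have $T_a\cos\theta=(\cos a-1)\cos\theta$, and now $\nabla^2\cos\theta=-2\cos\theta$. So $i=0$ again implies $F=0$. The same reversal strategy, with mass $D_r$ at $a=\pi$, scores $\epsilon/(3\gamma)-O(\epsilon^2)>0$, hence the optimum has $i>0$. Finally $T_ah=\tfrac14a^2\nabla^2h+O(a^4)$, and testing the Fokker-Planck equation against $h$ gives $\Psi''(0)=-i/(2D_r)<0$. As before, $\nu$ is non-zero and is carried by the finitely many solutions of $\Psi(a)=1$ in $(0,\pi]$. \qed

\end{document}
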